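# Near-Minimax Bootstrap Rates over Unions of Overlapping Rectangles for Well-Conditioned Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the mean of $n$ i.i.d. vectors in $\mathbb R^p$ with sub-exponential coordinates and covariance eigenvalues bounded above and below. We study how well its sampling distribution can be estimated uniformly over unions of $m$ rectangles that share a cube of fixed size. For all $n$, $p$ and $m\le\infty$, the minimax error equals
$$\min\{1,\ \log^3(em)/n,\ p\log(em)/n,\ p^2/n\}^{1/2}$$
up to powers of $\log(pn)$, and the bootstrap attains it. Under the same assumptions on the data, we obtain a Berry–Esseen bound of order $p/\sqrt n$ over all monotone sets, which is also sharp up to logarithms.

## 1 The Gap Between Rectangles and Their Unions

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with mean $\theta_0$ and covariance $\Sigma$. Write $P$ for the law of $T=\sqrt n(\bar X-\theta_0)$, and let $G\sim N(0,\Sigma)$. Write $P^*$ for the law, given the data, of either bootstrap statistic
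$$\sqrt n(\bar X^*-\bar X)\qquad\text{or}\qquad \frac1{\sqrt n}\sum_{i=1}^n g_i(X_i-\bar X).$$
Here $\bar X^*$ is the mean of $n$ draws with replacement, and the $g_i$ are independent standard normals. The bootstrap is consistent over a class of sets $\mathcal A$ if
$$\sup_{A\in\mathcal A}|P^*(A)-P(A)|=o_p(1).\tag{1}$$

For rectangles, (1) is well understood. Chernozhukov et al. (2017) proved it with polylogarithmic dependence on $p$. Chernozhukov et al. (2023) obtained the rate $n^{-1/2}$, up to logarithms, for non-degenerate $\Sigma$. General covariances are treated by Chernozhukov et al. (2026) and Lopes and Masini (2026).

Less is known about unions of $m$ rectangles. Inclusion–exclusion loses a factor $2^m$. A union is also a sublevel set of a min–max statistic, and Belloni et al. (2018) give couplings for such statistics. Turning these into bounds on probabilities requires an anti-concentration constant, which they estimate from the data or bound linearly in $m$. The Kolmogorov bounds of Peccati and Turchi (2021) are also polynomial in $m$.

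**A Motivating Example.** Kuchibhotla (n.d.) removes the Monte Carlo error of the bootstrap by conformal prediction. Each of $B'$ independent bootstrap runs yields a rectangle. The reported region is their union, or the set of points that receive enough votes. This controls the $P^*$-mass of the region in any dimension. Passing from $P^*$ to $P$ requires (1) for a class containing the region. That note points out that the union leaves the class of rectangles, and it resorts to an enclosing rectangle. *Over how many rectangles can one take a union before the bootstrap fails, and could any other method go further?*

We answer both questions, up to powers of $\log(pn)$, for sub-exponential data with a well-conditioned covariance and rectangles that share a cube. If $p\ge n$ grows polynomially, the limit is $\log m\approx n^{1/3}$. If $p$ is below $\sqrt n$, there is no limit on $m$. No other estimator of $P$ improves on these thresholds in the worst case.

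## 2 An Answer based on Pivotal Coordinates

Fix $\kappa\ge2$. Throughout, $n\ge3$ and $L=\log(pn)$, and the positive constants $c,C$ depend only on $\kappa$. The assumptions are:

- **(A1)** $\mathbb E\exp(|X_{1j}-\theta_{0j}|/\kappa)\le2$ for all $j$, and $\lambda_{\min}(\Sigma)\ge1/\kappa$.
- **(A2)** $\lambda_{\max}(\Sigma)\le\kappa$.

A rectangle is a product of closed, possibly unbounded, intervals. Let $\mathcal U_m$ be the class of unions of at most $m$ rectangles whose intersection contains a cube of side $2/\kappa$. The cube may be located anywhere. Let $\mathcal U_\infty=\bigcup_m\mathcal U_m$. Define
$$w=\log(em),\qquad r=\sqrt{\frac{\min\{w^3,\ pw,\ p^2\}}{n}}.\tag{2}$$

**Theorem 1.** *Let $p\ge1$ and $1\le m\le\infty$.*

*(a) Under (A1) and (A2), with probability at least $1-1/n$,*
$$\sup_{A\in\mathcal U_m}|P^*(A)-P(A)|\le CL^9r.$$

*(b) For every estimator $\widehat P$ computed from $X_1,\dots,X_n$, there is a centered Gaussian law satisfying (A1) and (A2) under which, with probability at least $1/3$,*
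$$\sup_{A\in\mathcal U_m}|\widehat P(A)-P(A)|\ge c\min\Big\{1,\frac{r}{\log^3n}\Big\}.$$

*Proof.* The proof is in Appendix B. □

The rate has three regimes. The last column ignores powers of $L$.

| Number of rectangles | Rate $r$ | Range of consistency |
|---|---|---|
| $w\le\sqrt p$ | $w^{3/2}/\sqrt n$ | $\log m\ll n^{1/3}$ |
| $\sqrt p\le w\le p$ | $\sqrt{pw/n}$ | $p\log m\ll n$ |
| $w\ge p$ | $p/\sqrt n$ | $p\ll\sqrt n$ |

For example, let $p\asymp n^a$ and $\log m\asymp n^b$. The bootstrap satisfies (1) over $\mathcal U_m$ if $\min\{3b,a+b,2a\}<1$. If this minimum exceeds $1$, no estimator is uniformly consistent under (A1) and (A2).

Part (a) follows from a bound that does not involve the number of rectangles. Choose two values $y_j^{-},y_j^{+}$ for each coordinate. The resulting *two-point restriction* of a set $A$ is the Boolean function
$$g(\varepsilon)=\mathbb 1_A(y_1^{\varepsilon_1},\dots,y_p^{\varepsilon_p}),\qquad\varepsilon\in\{\pm1\}^p.$$
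It is *unate* if it becomes increasing after reversing some coordinates. A coordinate is *pivotal* at $\varepsilon$ if flipping it changes $g$. Let $s(g)$ be the number of pivotal coordinates at a uniformly random $\varepsilon$.

Let $I\ge1$ and $k\in\{1,\dots,p\}$. We say that $A$ has *type $(I,k)$* if every unate two-point restriction $g$ of $A$ satisfies
$$\mathbb E\,s(g)\le I\qquad\text{and}\qquad\mathbb P(s(g)>k)\le(pn)^{-10}.\tag{3}$$

**Theorem 2.** *Assume (A1), fix $(I,k)$, and put $\lambda=\min\{\lambda_{\max}(\Sigma),k\}$. Every $A\in\mathcal U_\infty$ of type $(I,k)$ satisfies*
$$|P(A)-\mathbb P(G\in A)|\le\epsilon_n:=CL^7\,I\sqrt{\frac{\lambda k}{n}}.\tag{4}$$
*With probability at least $1-1/n$, the same bound holds with $P^*$ in place of $P$, simultaneously for all such $A$.*

*Proof.* The proof is in Appendix A. □

The main step writes the Hessian of the smoothed indicator of $A$, apart from its diagonal and a negligible error, as a signed mixture of rank-one matrices supported on pivotal coordinates. Covariance errors then matter only through their $k\times k$ submatrices, which are controlled by Rudelson and Vershynin (2008). This produces $\sqrt k$ in (4), where an entrywise bound would produce $k$. We then join $G$ to $T$ by Wright–Fisher diffusions, so no derivative beyond the second is needed, even for lattice data.

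Several ingredients come from elsewhere. Martingale embeddings were used for high-dimensional central limit theorems by Eldan et al. (2020). The link between enlargements of a set and influences of coordinates is due to Keller et al. (2012). Aronow and Lopatto (2026) use Boolean functions in a central limit theorem for rectangles. Our count of pivotal coordinates adapts arguments of Boppana (1997) and Razborov (1995). The sets in Theorem 1(b) are a tilted version of the random unions of Talagrand (1996).

The common cube and the lower eigenvalue bound cannot simply be dropped. For one-dimensional Rademacher data, $O(\sqrt n)$ points carry half of $P$ and have no Gaussian mass. For data $(\varepsilon_i,-\varepsilon_i)$ with Rademacher $\varepsilon_i$, the orthants $\{x_1\le t,\ x_2\le-t\}$ pick out the same points.

We do not know whether (A2) is needed for the rate (2). The sets in Theorem 1(b) are built from one-sided rectangles, so unions of symmetric rectangles might admit a faster rate. The powers of $L$ have not been optimized.

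## 3 Concrete Applications

**Monotone Sets.** Call $A$ a *lower set* if $x\in A$ and $y\le x$ coordinatewise imply $y\in A$. The acceptance region of any test that is monotone in $p$ one-sided statistics is of this form.

**Theorem 3.** *(a) Under (A1) and (A2), every Borel lower set $A$ satisfies*
$$|P(A)-\mathbb P(G\in A)|\le CL^7p/\sqrt n.$$
*With probability at least $1-1/n$, the same holds for $P^*$, simultaneously for all such $A$.*

*(b) Let $n$ be sufficiently large, and let $p$ be a power of two with $\log n\le p\le\sqrt n$. There are a centered law on $\{\pm1\}^p$ with identity covariance and a lower set $A$ such that*
$$|P(A)-\mathbb P(G\in A)|\ge cp/\sqrt{n\log n}.$$

*Proof.* The proof is in Appendix C. □

**Aggregated Conformal Regions.** Assume (A1) and (A2). Let $\widehat R_1,\dots,\widehat R_{B'}$ be rectangles containing $[-1/\kappa,1/\kappa]^p$, computed in any way from the data and the resamples. The set $\widehat R$ of points lying in at least $K$ of them belongs to $\mathcal U_m$ with $m=\binom{B'}{K}$.

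Suppose $P^*(\widehat R)\ge1-\alpha$ with probability at least $1-\delta$, as Theorem 1 of Kuchibhotla (n.d.) ensures for the union. Theorem 1(a) then gives, with probability at least $1-\delta-1/n$,
$$P(\widehat R)\ge1-\alpha-CL^9\,\frac{\min\{K\log(eB'),\,B'\}^{3/2}}{\sqrt n}.\tag{5}$$
No enclosing rectangle is needed. Inequality (5) concerns the $P$-mass of $\widehat R$. It does not by itself give coverage when the shape of $\widehat R$ depends on the sample that produced $T$.

**Coverage with Finitely Many Resamples.** A prespecified shape does give coverage. Assume (A1), and fix a nonempty $A\in\mathcal U_\infty$ of type $(I,k)$. Let $A_u$ be obtained by moving every face of every rectangle outward by $u$. Appendix A shows that $A_u$ has the same type.

1. Draw $T_1^*,\dots,T_B^*$ from $P^*$, where $B\ge j:=\lceil(1-\alpha)(B+1)\rceil$.
2. Compute the scores $\min\{u\ge0:T_b^*\in A_u\}$, and let $\widehat u$ be the $j$-th smallest.
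3. Report $\widehat{\mathrm{CI}}=\{\theta:\sqrt n(\bar X-\theta)\in A_{\widehat u}\}$.

Then
$$\mathbb P(\theta_0\in\widehat{\mathrm{CI}})\ge1-\alpha-2\epsilon_n-1/n.\tag{6}$$
This follows from the usual order statistic argument (Hall, 1986; Paul and Kuchibhotla, 2026). Let $H(u)=P(A_u)$ and $H^*(u)=P^*(A_u)$ be the distribution functions of the score. We may write $\widehat u=(H^*)^{-1}(U)$, where $U$ is independent of the data and $\mathbb EU=j/(B+1)$. On the event of Theorem 2, $\widehat u\ge H^{-1}(U-2\epsilon_n)$. This lower bound is independent of $T$, which gives (6).

**Intervals Allowing $K$ Errors.** Take $A=\{x:\#\{j:|x_j|>t_j\}\le K\}$ with all $t_j\ge1/\kappa$. A two-point restriction asks whether a sum of $J$ fair bits is at most some $K'\le K$.

If $J\le4(K+1)+80L$, then $s(g)\le J$, and $\mathbb Es(g)\le\sqrt J$ by the first step of Lemma 4. Otherwise Hoeffding's inequality gives $\mathbb P(s(g)>0)\le e^{-J/8}\le(pn)^{-10}$. So we may take $I\le C\sqrt{K+L}$ and $k\le C(K+L)$.

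Under (A1) and (A2), inequality (6) therefore holds with $\epsilon_n\le CL^8(K+1)/\sqrt n$. For polynomially growing $p$, this allows $K$ nearly as large as $\sqrt n$. Higher-order results for fixed $K$ are given by Song and Feng (2026).

## References

Aronow, P. M. and Lopatto, P. (2026). Optimal central limit theorem for bounded random variables in high dimensions. *arXiv:2609.07067*.

Belloni, A., Bugni, F., and Chernozhukov, V. (2018). Subvector inference in PI models with many moment inequalities. *arXiv:1806.11466*.

Boppana, R. B. (1997). The average sensitivity of bounded-depth circuits. *Inform. Process. Lett.*, 63(5):257–261.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334(6):495–500.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, 45(4):2309–2352.

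Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. *arXiv:2611.21474*.

Chernozhukov, V., Chetverikov, D., and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.*, 33(3):2374–2425.

Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 48(5):2494–2524.

Ethier, S. N. (1976). A class of degenerate diffusion processes occurring in population genetics. *Comm. Pure Appl. Math.*, 29(5):483–493.

Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. *Ann. Statist.*, 14(4):1453–1462.

Keller, N., Mossel, E., and Sen, A. (2012). Geometric influences. *Ann. Probab.*, 40(3):1135–1166.

Kuchibhotla, A. K. (n.d.). Conformal prediction for validity of resampling inference. Preliminary manuscript, University of Pennsylvania.

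Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. *arXiv:2611.17923*.

Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. *arXiv:2604.15229*.

Peccati, G. and Turchi, N. (2021). The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. *arXiv:2109.12137*.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4):1679–1706.

Razborov, A. A. (1995). Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, pages 344–386. Birkhäuser.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61(8):1025–1045.

Song, F. and Feng, L. (2026). High dimensional bootstrap and asymptotic expansion for the $k$-th largest coordinate. *arXiv:2604.04785*.

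Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, 16(2):243–258.

# APPENDIX

## A Proof of Theorem 2

Write $N=pn$ and $\omega=L^3\sqrt{k/n}$. We assume $\omega\le1$, since otherwise (4) is trivial. For a symmetric matrix $\Delta$, let $|\Delta|_\infty$ be its largest absolute entry. Let $\|\Delta\|_k$ be the maximum of $|v^\top\Delta v|$ over unit vectors $v$ with at most $k$ nonzero entries. By (A1), $\|\Sigma\|_k\le C\lambda$ and $\lambda\ge c$.

Put
$$a=1/\kappa,\qquad R=5\sqrt L,\qquad\tau_0=a/(2R).$$
Fix $A\in\mathcal U_\infty$ of type $(I,k)$, and define $A_u$ as in Section 3 for all $u\ge-a/2$.

The set $A_u$ has the same type. To see this, translate the common cube to $[-a,a]^p$. Define $\sigma_u(y)=y-u\operatorname{sign}(y)$ for $|y|>a+u$, and $\sigma_u(y)=0$ otherwise. Then $\mathbb 1_{A_u}(x)=\mathbb 1_A(\sigma_u(x_1),\dots,\sigma_u(x_p))$. So every two-point restriction of $A_u$ is one of $A$.

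**Lemma 1.** *Let $\xi$ be standard normal in $\mathbb R^p$, let $0<\tau\le\tau_0$, and put $\rho(x,u)=\mathbb P(x+\tau\xi\in A_u)$. For all $x$, all $u\ge-a/2$ and all symmetric $\Delta$,*
$$0\le\tau\,\partial_u\rho\le\min\{p,\ C\sqrt L\,I\},\tag{7}$$
$$|\langle\nabla_x^2\rho,\Delta\rangle|\le\frac{CL}{\tau}\|\Delta\|_k\,\partial_u\rho+\frac{Cp^2}{\tau^2N^5}|\Delta|_\infty.\tag{8}$$

*Proof.* Take the common cube to be $[-a,a]^p$. By inclusion–exclusion, $\rho$ is a finite signed sum of products of normal distribution functions. It is therefore smooth, even if each coordinate is given its own enlargement $u_j$.

Let $f=\mathbb 1_{A_u}(x+\tau\xi)$, and let $\xi'$ be an independent copy of $\xi$. Let $J$ be the set of $j$ for which replacing $\xi_j$ by $\xi_j'$ changes $f$. The event $\mathcal E=\{|\xi|_\infty\vee|\xi'|_\infty\le R\}$ has probability at least $1-N^{-10}$.

On $x+[-a/2,a/2]^p$, the indicator of $A_u$ is non-increasing in coordinate $j$ if $x_j\ge0$, and non-decreasing otherwise. Given the unordered pairs $\{\xi_j,\xi'_j\}$, the vector $\xi$ is a uniform vertex of a two-point restriction. On $\mathcal E$ this restriction is unate. Hence (3) gives
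$$\mathbb E|J|\le2I,\qquad\mathbb P(\mathcal G^c)\le2N^{-10},\qquad\text{where }\mathcal G=\mathcal E\cap\{|J|\le k\}.$$

*First derivative.* Given the other coordinates, the set $\{\xi_j:f=1\}$ is either empty or an interval $[l_j,r_j]$ of length at least $2R$. Let $\pi_j$ be its normal probability. Let $\phi$ and $\Phi$ be the normal density and distribution function. With empty sections contributing zero, the chain rule and the definition of $J$ give
$$\tau\,\partial_u\rho=\sum_j\mathbb E[\phi(l_j)+\phi(r_j)],\qquad\mathbb E|J|=2\sum_j\mathbb E[\pi_j(1-\pi_j)].$$

Write $\operatorname{dist}$ for the distance to the nearest integer. Then $\phi(t)\ge c\operatorname{dist}(\Phi(t))$ and $\operatorname{dist}(\pi_j)\le\operatorname{dist}(\Phi(l_j))+\operatorname{dist}(\Phi(r_j))$. Therefore
$$\mathbb E|J|\le C\tau\,\partial_u\rho.\tag{9}$$

Conversely, let $t$ be an endpoint with $|t|\le R$. The intervals of length $1/R$ on either side of $t$ each have probability at least $c\phi(t)/R$. One lies in the section and the other outside it, so $\phi(t)\le CR\,\pi_j(1-\pi_j)$. If $|t|>R$, then $\phi(t)\le N^{-12}$. Together with $\phi\le1/2$, this proves (7).

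*Second derivative.* Put $\eta=\xi-\xi'$ and $\theta_j=\eta_j\mathbb 1\{j\in J\}$. Differentiating the normal density and using the independence of $\xi'$ gives, for $j\ne l$,
$$\tau^2\partial_{jl}\rho=\mathbb E[f\eta_j\eta_l],\qquad\tau^2\partial_{jj}\rho=\mathbb E[(2f-1)(\xi_j^2-1)\mathbb 1\{j\in J\}].$$

Every unate $g:\{\pm1\}^2\to\{0,1\}$ satisfies
$$\sum_\varepsilon g(\varepsilon)\varepsilon_1\varepsilon_2=\sum_\varepsilon(2g(\varepsilon)-1)\,\varepsilon_1\varepsilon_2\,\mathbb 1\{\text{both coordinates are pivotal at }\varepsilon\}.\tag{10}$$
Indeed, both sides vanish if $g$ depends on at most one coordinate. Otherwise one vertex differs from the other three. It is the only vertex with two pivotal coordinates, and both sides equal $(2g-1)\varepsilon_1\varepsilon_2$ evaluated there.

Swapping $\xi_j$ with $\xi_j'$ preserves the joint law and the event $\mathcal E$, and it changes the sign of $\eta_j$. Averaging over swaps in coordinates $j$ and $l$, identity (10) yields
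$$\mathbb E[f\eta_j\eta_l\mathbb 1_{\mathcal E}]=\mathbb E[(2f-1)\theta_j\theta_l\mathbb 1_{\mathcal E}].$$
Set $d_j=(\xi_j^2-1-\eta_j^2)\mathbb 1\{j\in J\}$. By Cauchy–Schwarz,
$$\tau^2\nabla_x^2\rho=\mathbb E\big[(2f-1)(\theta\theta^\top+\operatorname{diag}d)\mathbb 1_{\mathcal G}\big]+O(N^{-5})\quad\text{entrywise}.$$
On $\mathcal G$ we have $|\langle\theta\theta^\top+\operatorname{diag}d,\Delta\rangle|\le CR^2|J|\,\|\Delta\|_k$. Now (9) gives (8). □

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be i.i.d. with $|Y_i|_\infty\le C_0L$, and put $\Gamma=\mathbb EY_1Y_1^\top$. With probability at least $1-N^{-10}$,*
$$W:=\Big\|\frac1n\sum_iY_iY_i^\top-\Gamma\Big\|_k\le C\big(\omega\|\Gamma\|_k^{1/2}+\omega^2\big).$$

Here and in Lemma 3, $C$ may also depend on $C_0$.

*Proof.* Rudelson and Vershynin (2008) prove the following for fixed vectors with $|y_i|_\infty\le b$ and Rademacher signs $\varepsilon_i$:
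$$\mathbb E\Big\|\sum_i\varepsilon_iy_iy_i^\top\Big\|_k\le Cb\sqrt k\,\log(2k)\sqrt{\log(2p)\log(2n)}\ \Big\|\sum_iy_iy_i^\top\Big\|_k^{1/2}.$$
Symmetrization gives $\mathbb EW\le C\omega(\mathbb EW+\|\Gamma\|_k)^{1/2}$, so $\mathbb EW$ obeys the stated bound.

For $k$-sparse unit vectors $v$, the variables $\langle Y_i,v\rangle^2$ are bounded by $U=kC_0^2L^2$ and have variance at most $U\|\Gamma\|_k$. Talagrand's inequality (Bousquet, 2002) gives
$$W\le2\mathbb EW+C\sqrt{U\|\Gamma\|_k\,t/n}+CUt/n$$
with probability at least $1-e^{-t}$. Take $t=10L$. □

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be i.i.d. and centered, with $|Y_i|_\infty\le C_0L$. Suppose their covariance $\Sigma'$ satisfies $\|\Sigma'-\Sigma\|_k\le C_0\omega\sqrt\lambda$. Let $T'$ be either $N(0,\Sigma')$ or a random vector with*
$$\mathbb P\Big(\Big|T'-n^{-1/2}\sum_iY_i\Big|_\infty>C_0/\sqrt n\Big)\le1/n.$$
*Then $|\mathbb P(T'\in A)-\mathbb P(G\in A)|\le CL^7I\sqrt{\lambda k/n}$.*

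*Proof.* *The embedding.* Consider the second case. Replace $Y_i$ by its conditional expectation on a fine finite partition, and enlarge $C_0$. We may then assume that $Y_i$ takes finitely many values $y_b$, with probabilities $\pi_b(0)$.

Let $\pi(t)$ be the neutral Wright–Fisher diffusion started at $\pi(0)$ (Ethier, 1976). It is a continuous martingale in the simplex with
$$d\langle\pi_b,\pi_{b'}\rangle=\pi_b(\mathbb 1\{b=b'\}-\pi_{b'})\,dt.$$
Itô's formula gives $\mathbb E[\pi_b(t)(1-\pi_b(t))]=e^{-t}\pi_b(0)(1-\pi_b(0))$. Thus $\pi(\infty)$ is a vertex, and the martingale $M(t)=\sum_b\pi_b(t)y_b$ runs from $0$ to a copy of $Y_1$.

The quadratic variation of $M$ has density
$$C(t)=\sum_b\pi_b(t)y_by_b^\top-M(t)M(t)^\top,$$
which is the covariance of the distribution $\pi(t)$. Since $\frac{d}{dt}\mathbb EC(t)=-\mathbb EC(t)$, we have $\mathbb EC(t)=e^{-t}\Sigma'$.

Take $n$ independent copies, independent of $G$, and put
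$$S_t=n^{-1/2}\sum_iM_i(t),\qquad Q_t=n^{-1}\sum_iC_i(t),\qquad\Delta_t=Q_t-e^{-t}\Sigma.$$
Define $t_1$ by $e^{-t_1/2}=\omega$, so that $t_1\le L$.

Given the diffusions, $C_i(t)$ is the expectation of $\widetilde Y_i\widetilde Y_i^\top$, where $\sqrt2\,\widetilde Y_i$ is the difference of two independent draws from the $i$-th distribution. Apply Lemma 2 to the $\widetilde Y_i$, and then Jensen's inequality. Since $\|\Sigma'\|_k\le C\lambda$, we obtain for $t\le t_1$
$$\mathbb E\big(\|\Delta_t\|_k-C\omega\sqrt\lambda\,e^{-t/2}\big)_+\le CkL^2N^{-10},\qquad|\Delta_t|_\infty\le CL^2.\tag{11}$$

In the Gaussian case, let $S_t$ be the Gaussian martingale with $Q_t=e^{-t}\Sigma'$. Then (11) is immediate.

*The interpolation.* Put $\Psi(t,x,u)=\mathbb P(x+e^{-t/2}G\in A_u)$. Since $\Sigma\succeq\tau_0^2\,\mathrm{Id}$, this is an average of translates of $\rho$ with $\tau=\tau_0e^{-t/2}$. So it satisfies (7) and (8), and $\tau^{-2}\le Cn$ for $t\le t_1$.

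Combine (7), (8) and (11). The factors $e^{-t/2}$ cancel, leaving
$$\tfrac12\mathbb E\big|\langle\nabla^2\Psi(t,S_t,u),\Delta_t\rangle\big|\le v\,\mathbb E\,\partial_u\Psi(t,S_t,u)+CN^{-2},\qquad v=CL^{3/2}\omega\sqrt\lambda.\tag{12}$$
For a linear path $u(t)$, Itô's formula and the heat equation give
$$\frac d{dt}\mathbb E\Psi(t,S_t,u(t))=\tfrac12\mathbb E\langle\nabla^2\Psi,\Delta_t\rangle+u'(t)\,\mathbb E\,\partial_u\Psi.\tag{13}$$

Let $V=S_{t_1}+\omega G$. The covariance of $S_\infty-S_{t_1}$ is $\omega^2\Sigma'$. By Bernstein's inequality, $T'$ can be coupled with $V$ so that
$$\mathbb P(|T'-V|_\infty>h_1)\le2/n,\qquad h_1=C\omega\sqrt{\lambda L}.$$

Put $h=h_1+vt_1\le CL^{5/2}\omega\sqrt\lambda$. We may assume $h\le a/2$, since otherwise the claim is trivial. Take $u(t)=\pm(h-vt)$ in (13). By (12), the derivative is at most $CN^{-2}$ for the plus sign and at least $-CN^{-2}$ for the minus sign. Integrating over $[0,t_1]$,
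$$\mathbb P(V\in A_{h_1})\le\mathbb P(G\in A_h)+C/n,\qquad\mathbb P(V\in A_{-h_1})\ge\mathbb P(G\in A_{-h})-C/n.$$
The coupling now gives
$$\mathbb P(G\in A_{-h})-C/n\le\mathbb P(T'\in A)\le\mathbb P(G\in A_h)+C/n.$$
Finally, (7) with $\tau=\tau_0$ gives $\mathbb P(G\in A_h\setminus A_{-h})\le CLIh\le CL^7I\sqrt{\lambda k/n}$. □

**Completion of the proof.** Take $\theta_0=0$, and put $\widetilde X_{ij}=X_{ij}\mathbb 1\{|X_{ij}|\le12\kappa L\}$. By (A1), no entry is changed outside an event of probability $2N^{-11}$. By Cauchy–Schwarz, first and second moments change by at most $CN^{-6}$. Lemma 3 with $Y_i=\widetilde X_i-\mathbb E\widetilde X_i$ and $T'=T$ proves (4).

For the bootstrap, apply Lemma 2 and Hoeffding's inequality to the $\widetilde X_i$. With probability at least $1-1/n$, no entry is truncated, $|\bar X|_\infty\le CL^{3/2}/\sqrt n$, and
$$\Big\|\frac1n\sum_iX_iX_i^\top-\bar X\bar X^\top-\Sigma\Big\|_k\le C\omega\sqrt\lambda.$$
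This event does not depend on $A$. On it, apply Lemma 3 conditionally on the data, with $Y_i=X_i^*-\bar X$. The two cases of the lemma are the two bootstraps. □

## B Proof of Theorem 1

### B.1 The upper bound

**Lemma 4.** *All sets in $\mathcal U_m$ have a common type $(I,k)$ with $I\le CL\min\{w,\sqrt p\}$ and $k\le CL^2\min\{w,p\}$.*

*Proof.* Let $g$ be a unate restriction, oriented so that it is increasing. Then $s(g)\le p$ and
$$\mathbb Es(g)=\mathbb E\Big[(2g-1)\sum_j\varepsilon_j\Big]\le\sqrt p.$$

For finite $m$, the function $g$ is a disjunction of at most $m$ conjunctions. Since $g$ is increasing, negated variables can be deleted from them. Form $\tilde g$ by discarding the conjunctions with more than $w_0=\lceil\log_2m+20L\rceil$ variables. The functions $g$ and $\tilde g$ agree at $\varepsilon$ and at all its neighbors, except with probability at most $(p+1)m2^{-w_0}\le N^{-12}$.

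Where $\tilde g=1$, at most $w_0$ coordinates are pivotal. Counting each pivotal edge from that end gives $\mathbb Es(\tilde g)\le2w_0$.

Next, count the pairs $(\varepsilon,S)$ with $\tilde g(\varepsilon)=0$ and $S$ a set of $j$ pivotal coordinates. Raise all coordinates of $S$. As long as one of them stays raised, $\tilde g=1$, and the first satisfied conjunction contains a raised coordinate. Record its position in that conjunction, lower it, and repeat. The fully raised point and the $j$ recorded positions determine $(\varepsilon,S)$. Hence
$$\mathbb E\Big[\binom{s(\tilde g)}{j}\mathbb 1\{\tilde g=0\}\Big]\le w_0^{\,j}.$$
Take $j=\lceil11L\rceil$ and $k_0=\lceil ew_0j\rceil$. Then $\mathbb P(s(\tilde g)\ge k_0)\le(w_0j/k_0)^j\le N^{-11}$.

So (3) holds with $I=\min\{2w_0+1,\sqrt p\}$ and $k=\min\{k_0,p\}$. □

Under (A2) we have $\lambda\le\kappa$. Also $\min\{w,\sqrt p\}^2\min\{w,p\}=nr^2$. Theorem 2 and Lemma 4 therefore give Theorem 1(a).

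### B.2 The lower bound

Put $L_0=\log n$. Let $d,q$ be integers with
$$C_1L_0^2\le d\le q\le d^2,\qquad dq\le nL_0^2,\qquad2q\le p.\tag{14}$$
The large absolute constant $C_1$ is chosen last. Note that (14) forces $C_1\le q\le n$.

For an absolute constant $K_0$, at least half of the matrices in $\{\pm1\}^{q\times q}$ have operator norm at most $K_0\sqrt q$. A Hamming ball of radius $q^2/4$ contains a fraction at most $e^{-q^2/8}$ of all sign matrices. A greedy choice therefore yields a family $\mathcal T$ of at least $e^{q^2/8}/2$ matrices with this norm bound, any two differing in at least $q^2/4$ entries.

For $\Theta\in\mathcal T$, let $P_\Theta$ be the following centered Gaussian law. The first $2q$ coordinates $z=(x,y)$ have covariance
$$\Sigma_\Theta=\begin{pmatrix}\mathrm{Id}&\eta\Theta/\sqrt n\\ \eta\Theta^\top/\sqrt n&\mathrm{Id}\end{pmatrix},\qquad\eta=\min\{1/8,\ 1/(2K_0)\},$$
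and the other coordinates are independent standard normals. All eigenvalues lie in $[1/2,3/2]$, and (A1) and (A2) hold. If the data have law $P_\Theta$, then so does $T$.

**Lemma 5.** *There are absolute constants $c_1\in(0,1)$ and $C_2\ge1$ with the following property. Put $\gamma=c_1/L_0$ and $\delta=\gamma\sqrt{dq/n}$. For distinct $\Theta_0,\Theta_1\in\mathcal T$, there is a union $A$ of at most $e^{C_2d}$ lower orthants, each containing $(-\infty,1]^p$, such that*
$$P_{\Theta_1}(A)-P_{\Theta_0}(A)\ge\frac{c\,\delta}{\log(e/\delta)}.$$

*Proof.* By (14), $L_0/\sqrt n\le\delta\le c_1$ once $C_1\ge1/c_1$. For $t\in[0,1]$, let $\mathbb E_t$ denote expectation under the Gaussian law with covariance $(1-t)\Sigma_{\Theta_0}+t\Sigma_{\Theta_1}$. Set
$$D=(\Theta_1-\Theta_0)/2,\qquad\mu=d/q\le1,\qquad\beta=\gamma/\sqrt d,\qquad\ell=d/\sqrt q\ge1.$$

Fix a smooth non-increasing $\psi:\mathbb R\to[0,2]$ that is constant on $(-\infty,1]$, vanishes on $[2,\infty)$, and has mean $1$ under $N(0,1)$. Write $\chi=\psi-1$, applied coordinatewise. Fix also a smooth, positive, non-decreasing $h$, bounded together with its first two derivatives, with $h(u)=e^u$ on $[-1,1]$. Define
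$$u(y)=\mu\beta D\chi(y),\qquad\nu_j(z)=\mu\,\psi(x_j)\,h(u_j(y)),\qquad b=D^\top\mathbb E_0\nu(z),$$
$$F(z)=\sum_{j=1}^q(\nu_j(z)-\mu)+\mu\langle\mathbf 1-\beta b,\chi(y)\rangle.$$
We show that $F$ separates the two laws, and then that a random union of orthants imitates a threshold of $F$.

*Step 1: fluctuations.* We have $\mu\beta\sqrt q=\gamma\sqrt\mu\le1$ and $\|D\|_{\rm op}\le K_0\sqrt q$. So $u$ is $C$-Lipschitz and $\nu$ is $C\mu$-Lipschitz in Euclidean norms. Also $|b|_2\le Cd$, so $\beta|b|_2\le C\sqrt q$. It follows that
$$F\text{ is }C\ell\text{-Lipschitz}\qquad\text{and}\qquad|F|\le Cd.\tag{15}$$

For every $t$, the vector $y$ is standard normal. Hoeffding's inequality gives $\mathbb P(|u_j|\ge1)\le2e^{-1/(2\gamma^2)}$.

Each coordinate of $\beta D^\top\nu(z)$ is $C\gamma\sqrt\mu$-Lipschitz. The two laws can be coupled at expected Euclidean distance at most
$$\|\Sigma_{\Theta_1}^{1/2}-\Sigma_{\Theta_0}^{1/2}\|_F\le Cq/\sqrt n.$$
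So the two means of that coordinate differ by at most $C\delta\le Cc_1$. Take $c_1$ small and use Gaussian concentration. Under either law, with probability at least $1-n^{-3}$,
$$|u(y)|_\infty\le1\qquad\text{and}\qquad|\beta(D^\top\nu(z)-b)|_\infty\le1/2.\tag{16}$$

*Step 2: the shift in mean.* Only the cross-covariance depends on $t$. Gaussian interpolation gives
$$\frac d{dt}\mathbb E_tF=\frac{2\eta}{\sqrt n}\sum_{j,l}D_{jl}\,\mathbb E_t\,\partial_{x_j}\partial_{y_l}F=\frac{2\eta\mu^2\beta}{\sqrt n}\sum_{j,l}D_{jl}^2\,\mathbb E_t[\psi'(x_j)\psi'(y_l)h'(u_j)].$$
Each integrand on the right is nonnegative and bounded. Its expectation is at least $c$, because $(x_j,y_l)$ has correlation at most $1/2$ in absolute value and $h'(u_j)\ge1/e$ outside an event of probability $n^{-3}$.

Since $q^2/4\le\|D\|_F^2\le q^2$ and $\mu^2\beta q^2/\sqrt n=\delta\ell$, we get
$$c\,\delta\ell\le\mathbb E_1F-\mathbb E_0F\le C\delta\ell.\tag{17}$$

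Let $\zeta$ be an independent standard Gumbel variable, and put
$$f_s(z)=\mathbb P(F(z)+\zeta>s\mid z)=1-\exp(-e^{F(z)-s}).$$
Then $\int(\mathbb E_1f_s-\mathbb E_0f_s)\,ds=\mathbb E_1F-\mathbb E_0F$. By (15) and (17), under either law,
$$\mathbb P(|F+\zeta-\mathbb E_0F|>s)\le Ce^{-cs/\ell}.$$
So at least half of the integral comes from $|s-\mathbb E_0F|\le C\ell\log(e/\delta)$. Some $s$ in this range satisfies
$$\mathbb E_1f_s-\mathbb E_0f_s\ge c\delta/\log(e/\delta).\tag{18}$$
Since $\log(e/\delta)\le CL_0$ and $\ell L_0\le d$, this $s$ has $|s|\le Cd$.

*Step 3: a mixture of orthants.* Let $U_1,\dots,U_q$ be i.i.d. Poisson with mean $\mu$, and put $v=\beta(D^\top U-b)$. On the event $\mathcal H=\{|v|_\infty\le1\}$, let $V_1,\dots,V_q$ be conditionally independent Poisson variables with means $\mu(1+v_l)$. Define
$$\Lambda(z)=\mathbb E\Big[\mathbb 1_{\mathcal H}\prod_j\psi(x_j)^{U_j}\prod_l\psi(y_l)^{V_l}\Big].$$
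Every power of $\psi$ is a positive mixture of indicators of half-lines $(-\infty,t]$ with $t\in[1,\infty]$. Hence $\Lambda(z)=\int\mathbb 1_O(z)\,d\Pi(O)$ for a measure $\Pi$ on lower orthants containing $(-\infty,1]^p$. Its total mass is $\Lambda(0)\le e^{3d}$.

Integrating out $V$ replaces the second product by
$$\exp\{\mu\langle\mathbf 1+v,\chi(y)\rangle\}=\exp\{\mu\langle\mathbf 1-\beta b,\chi(y)\rangle+\langle U,u(y)\rangle\}.$$
When $|u(y)|_\infty\le1$, exponential tilting of $U$ therefore gives the exact formula
$$\Lambda(z)=e^{F(z)}\,\widetilde{\mathbb P}_z(\mathcal H).$$
Under $\widetilde{\mathbb P}_z$, the $U_j$ are independent Poisson variables with means $\nu_j(z)$.

Each coordinate of $\beta D^\top(U-\nu(z))$ then has variance at most $C\gamma^2$ and coefficients at most $\gamma$. By Bernstein's inequality, it exceeds $1/2$ in absolute value with probability at most $2e^{-c/\gamma}$. For small $c_1$, we conclude that
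$$|\log\Lambda(z)-F(z)|\le n^{-3}\qquad\text{whenever (16) holds}.\tag{19}$$

*Step 4: sampling the orthants.* Let $A$ be the union of the orthants in a Poisson process with intensity $e^{-s}\Pi$. Then
$$\mathbb P(z\in A)=1-\exp(-e^{-s}\Lambda(z)).$$
By (16), (18) and (19), the expectation of $P_{\Theta_1}(A)-P_{\Theta_0}(A)$ is at least $c\delta/\log(e/\delta)-Cn^{-3}$.

The expected number of orthants is at most $e^{Cd}$. For a suitable $C_2$, Markov's inequality shows that the number exceeds $e^{C_2d}$ with probability at most $e^{-d}\le n^{-3}$. Finally, $\delta/\log(e/\delta)\ge c/\sqrt n$ dominates these errors, since $n\ge C_1$. Some realization of $A$ therefore has both required properties. □

**Completion of the proof.** Take
$$d=\big\lfloor\min\{(\log m)/C_2,\ p/2,\ L_0\sqrt n\}\big\rfloor.$$

Suppose first that $d\ge C_1L_0^2$, and set $q=\lfloor\min\{p/2,\ d^2,\ nL_0^2/d\}\rfloor$. Then (14) holds, and the sets in Lemma 5 belong to $\mathcal U_m$. Since $d\ge c\min\{w,p,L_0\sqrt n\}$,
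$$dq\ge c\min\{dp,\ d^3,\ nL_0^2\}\ge cn\min\{r^2,L_0^2\}.$$
Thus $\delta\ge c\min\{r/L_0,1\}$. By Lemma 5, the laws $P_\Theta$ are separated by $c\min\{1,r/L_0^2\}$ in the supremum distance over $\mathcal U_m$.

The Kullback–Leibler divergence of $n$ draws from $P_\Theta$, relative to a standard normal sample, is
$$-\tfrac n2\log\det\Sigma_\Theta\le\eta^2q^2\le q^2/64.$$
Since $\log|\mathcal T|\ge q^2/8-\log2$, Fano's inequality shows that every rule for identifying $\Theta$ errs with probability at least $1/2$ for some $\Theta$. An estimator within half the separation of $P_\Theta$ identifies $\Theta$. This proves (b) in the present case.

Suppose now that $d<C_1L_0^2$. Then either $n\le C$ or $\min\{w,p\}\le CL_0^2$. In both cases $\min\{1,r/L_0^3\}\le C/\sqrt n$.

Compare the standard normal law with the one whose first variance is changed to $1+1/(2\sqrt n)$. They differ by at least $c/\sqrt n$ on $\{x_1\le1\}\in\mathcal U_1$. Their $n$-fold products have divergence at most $1/16$, hence total variation distance below $1/3$. So every estimator errs by at least $c/\sqrt n$ with probability at least $1/3$ under one of them. □

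## C Proof of Theorem 3

(a) Finite unions of lower orthants belong to $\mathcal U_\infty$. They have type $(\sqrt p,p)$ by the first step of Lemma 4, so Theorem 2 gives the bound for them.

Let $A$ be a Borel lower set and $K\subset A$ compact. Let $K^\downarrow$ be the lower set generated by $K$; it is closed and contained in $A$. For $\delta>0$, finitely many orthants $\{y\le x+\delta\mathbf 1\}$ with $x\in K$ cover $K$. Their union lies in $K^\downarrow+\delta\mathbf 1$. Letting $\delta\downarrow0$ gives
$$P(K)\le\mathbb P(G\in A)+CL^7p/\sqrt n.$$
Take the supremum over $K$, and then exchange the roles of the two measures. The same argument applies to $P^*$.

(b) Let $H$ be a $p\times p$ Hadamard matrix. Let $X_1$ be uniform on the rows of $H$ and their negatives. Its covariance is the identity. Moreover $T=H^\top v/\sqrt n$ for some $v\in\mathbb Z^p$, with $|T|_2^2=p|v|_2^2/n$.

The Hoeffding inequality in Hilbert space (Pinelis, 1994) gives $\mathbb P(|T|_2>t\sqrt p)\le2e^{-t^2/2}$. Let $A'=\{x:\sum_jx_j\le0\}$. Let $\mathcal S$ consist of the support points of $T$ in $A'$ with norm at most $2\sqrt{p\log n}$. Counting integer points by volume,
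$$|\mathcal S|\le\big(C\sqrt{(n\log n)/p}\big)^p.$$
Put $A=\bigcup_{x\in\mathcal S}\{y\le x\}$. Then $A\subset A'$ and $P(A'\setminus A)\le2n^{-2}$.

Each of these orthants meets $\{\sum_jy_j\ge-s\}$ in volume at most $s^p/p!\le(es/p)^p$. Take $s=c_2p^{3/2}/\sqrt{n\log n}$ with $c_2$ small. The total volume of these intersections is then at most $e^{-p}\le1/n$. The Gaussian density is at most $1$, and $\sum_jG_j\sim N(0,p)$ with $s\le\sqrt p$. Hence
$$\mathbb P(G\in A'\setminus A)\ge cs/\sqrt p-1/n.$$
For large $n$, one of the two lower sets $A$ and $A'$ therefore has error at least $cp/\sqrt{n\log n}$. □
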